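# When Does a Small Time Delay Destroy the Equilibrium of an Indefinite Linear Quadratic Stochastic Stackelberg Game?

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies whether an open-loop Stackelberg strategy survives a small time delay. The model is the linear quadratic stochastic game of Meng and Shi, in which the state and both controls enter the drift and the diffusion with a common delay. The weights may be indefinite. We assume that the follower's delay-free problem is uniformly convex and that the weights of the undelayed controls are $\frac12$-Hölder continuous. As the delay vanishes, the spectrum of the leader's Hessian converges to the closed union of the spectra of all delay-free subgames. This is also the spectrum of the delay-free game with public randomization. Consequently, a game that is uniformly convex for both players without delay may have no Stackelberg strategy for any small positive delay. For given dynamics of the follower, this happens for some costs and some leader's input if and only if the follower can exactly control a scalar linear output. For continuous input matrices this is a rank condition. Two examples are computed explicitly.

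## 1. Introduction

In a Stackelberg differential game the leader commits to a control and the follower answers with a best response. For stochastic linear quadratic games with controls in the diffusion, the open-loop theory goes back to Yong [20]. Existence is governed by the convexity of the leader's cost after the follower's response has been substituted; see Sun et al. [16] and Feng et al. [5], and Mou and Yong [13] for the Hilbert space method. Stackelberg plans are in general time-inconsistent, as Simaan and Cruz [15] observed; Lü et al. [9] give a recent account. The game on $[0,T]$ and the game restarted at a later time are therefore different problems.

Time delay entered this theory in several steps. Ishida and Shimemura [6] and Xu and Zhang [19] treated deterministic games. Xu et al. [18] treated a stochastic game with delay only in the leader's problem. Meng and Shi [11] let the state and both controls act with delay in the drift and in the diffusion. They imposed three algebraic assumptions (A1)–(A3), assumed that a Stackelberg strategy exists and that a matrix equation is solvable, and represented the strategy through two Pseudo-Riccati equations. Later, Li and Wang [8] considered $N$ players, and Meng et al. [12] studied closed-loop solvability for one controller. These works keep the delay fixed.

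In other settings, small delays are known to have large effects. Datko [2] showed that they can destabilize hyperbolic systems. Dolinsky and Zouari [4] showed that they make super-replication trivial in the Black–Scholes model. Dolinsky [3] studied the error of delayed hedging, which is a double Itô integral concentrated near the diagonal. Integrals of this kind also play a role below.

We ask whether the existence assumed in [11] follows, for small delay $\delta$, from uniform convexity of the game without delay. For the follower it does. For the leader the question seems not to have been considered, and the answer is negative. Under assumptions (H1)–(H2) of Section 2, and without (A1)–(A3), we obtain the following results.

- **The limit is identified.** The convexity constant of the leader's problem converges, as $\delta\downarrow0$, to the infimum $\lambda_*$ of the constants of all delay-free subgames. In fact the whole spectrum converges (Theorem 4.1).
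- **Existence is decided when $\lambda_*\ne0$.** If $\lambda_*>0$, the strategy exists uniquely for small $\delta$ and converges to the delay-free strategy. If $\lambda_*<0$, the leader's value is $-\infty$ for all small $\delta>0$ (Theorem 4.2).
- **The vulnerable systems are characterized.** The constant can jump at $\delta=0$ exactly when the follower can exactly control a scalar output (Theorem 4.3). This is impossible if his control is scalar, or if it is absent from the drift or from the diffusion (Theorem 3.2). The jump does occur under (A1)–(A3) (Section 5.2).

The mechanism is as follows. Without delay, every centered square integrable random variable is a stochastic integral, so a follower who acts on the diffusion may prepare for a random plan of the leader. With delay, the variable $(W(t)-W(t-\delta))^2-\delta$ is orthogonal to every stochastic integral available to him. By multiplying her plan by this variable, the leader in effect restarts the game at time $t$. To show that she gains nothing more, we construct an isometry of Wiener chaos that turns the delay into an extrinsic public signal, a sunspot in the terminology of Cass and Shell [1].

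Section 2 sets up the games to be compared. Sections 3 and 4 treat the follower and the leader. Section 5 contains the examples, and Section 6 lists what remains open.

## 2. Problem statement

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm in the spaces $L^2_{\mathcal F}([0,T];\mathbf R^m)$ of square integrable adapted processes. For a random variable $F$ and a process $Y$, put
$$\|F\|_2=(\mathbb E|F|^2)^{1/2},\qquad \|Y\|_\infty=\sup_{0\le t\le T}\|Y(t)\|_2 .$$
The letter $K$ denotes constants that do not depend on the delay or on the controls.

For $0\le\delta<T$, the state equation of [11] is
$$
\begin{aligned}
dX(t)={}&\big[AX(t)+\bar AX(t-\delta)+\bar B_1u_1(t-\delta)+\bar B_2u_2(t-\delta)\big]dt\\
&+\big[CX(t)+\bar CX(t-\delta)+\bar D_1u_1(t-\delta)+\bar D_2u_2(t-\delta)\big]dW(t),
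\end{aligned}\tag{2.1}
$$
with $X=\varphi$ and $u_i=\eta_i$ on $[-\delta,0]$. The histories $\varphi\in C([-T,0];\mathbf R^n)$ and $\eta_i\in L^2([-T,0];\mathbf R^{k_i})$ do not depend on $\delta$. The costs are
$$
\begin{aligned}
J_i=\mathbb E\Big[\int_0^T\big[&X(t)^\top Q_iX(t)+X(t-\delta)^\top\bar Q_iX(t-\delta)+u_i(t)^\top R_iu_i(t)\\
&+u_i(t-\delta)^\top\bar R_iu_i(t-\delta)\big]dt+X(T)^\top G_iX(T)\Big],\qquad i=1,2,
\end{aligned}\tag{2.2}
$$
with symmetric weights. All coefficients are evaluated at $t$.

Player $i$ chooses $u_i\in\mathcal V_i\triangleq L^2_{\mathcal F}([0,T];\mathbf R^{k_i})$. The follower, player 1, minimizes $J_1$ for each $u_2$. The leader, player 2, minimizes $J_2$ along this response. A resulting pair is an *open-loop Stackelberg strategy*.

The values of $u_i$ on $(T-\delta,T]$ never reach the state. They only add the separate term $\mathbb E\int_{T-\delta}^Tu_i^\top R_iu_i\,dt$ to $J_i$, and we set them equal to zero. The players choose this anyway when $R_i>0$ on that interval, as in all the games constructed below.

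We use $v_i(t)=u_i(t-\delta)\mathbf 1_{[\delta,T]}(t)$ as the control variable. Then $v=(v_1,v_2)$ ranges over $\mathcal V_\delta\triangleq\pi_\delta\mathcal V$, where $\mathcal V=\mathcal V_1\oplus\mathcal V_2$ and $\pi_\delta$ is the orthogonal projection
$$(\pi_\delta f)(t)=\mathbf 1_{[\delta,T]}(t)\,\mathbb E^{\mathcal F_{t-\delta}}[f(t)].$$

Put $\hat A=A+\bar A$, $\hat C=C+\bar C$, $\hat Q_i=Q_i+\bar Q_i$, $\hat R_i=R_i+\bar R_i$, $\bar B=(\bar B_1,\bar B_2)$ and $\bar D=(\bar D_1,\bar D_2)$. With zero histories, the costs are quadratic forms of two bounded self-adjoint operators. We compare four such pairs.

**(a) The delay-free game $(M,N)$ on $\mathcal V$.** The state is
$$X^v(t)=\int_0^t(\hat AX^v+\bar Bv)\,ds+\int_0^t(\hat CX^v+\bar Dv)\,dW.\tag{2.3}$$
The follower's operator is given by
$$\langle Mv,w\rangle=\langle\hat Q_1X^v,X^w\rangle+\langle\hat R_1v_1,w_1\rangle+\mathbb E\big[X^v(T)^\top G_1X^w(T)\big].\tag{2.4}$$
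The leader's operator $N$ is defined in the same way with the index 2.

**(b) The subgame $(M^t,N^t)$, $0\le t<T$.** These are the same forms restricted to $\mathcal V^t$. This space consists of the controls that vanish before $t$ and are adapted to the augmented filtration $\mathcal F^t_s=\sigma\{W(r)-W(t);\,t\le r\le s\}$.

**(c) The delayed game $(M_\delta,N_\delta)$ on $\mathcal V_\delta$.** Its forms are given by (2.1)–(2.2).

**(d) The randomized game $(\tilde M,\tilde N)$ on $\tilde{\mathcal V}$.** On a product space, let $W'$ be a Brownian motion independent of $W$. The game is again given by (2.3)–(2.4), but the controls are adapted to $(W,W')$. Thus both players observe $W'$, although it enters neither the dynamics nor the costs.

Write $M_{jk}$ and $N_{jk}$ for the blocks corresponding to the two players. We assume:

**(H1)** The coefficients are deterministic, bounded and measurable, and $R_1,R_2$ are $\frac12$-Hölder continuous.

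**(H2)** $M_{11}\ge\kappa I$ for some $\kappa>0$.

For example, (H2) holds if $\hat Q_1\ge0$, $G_1\ge0$ and $\hat R_1\ge\kappa I$. The follower's response operator and the *leader's Hessian* are
$$\Gamma=-M_{11}^{-1}M_{12},\qquad H=\Gamma^*N_{11}\Gamma+\Gamma^*N_{12}+N_{21}\Gamma+N_{22}.\tag{2.5}$$
By Theorem 3.1 below, the same formulas define $H^t$, $\tilde H$ and, for small $\delta$, $H_\delta$. With $\sigma(\cdot)$ denoting the spectrum, set
$$\lambda_\delta=\min\sigma(H_\delta),\qquad\lambda(t)=\min\sigma(H^t),$$
$$\Sigma=\overline{\bigcup_{0\le t<T}\sigma(H^t)},\qquad\lambda_*=\min\Sigma=\inf_{0\le t<T}\lambda(t).$$
If $\lambda(0)>0$, the delay-free game has a unique Stackelberg strategy for every initial state. Our problem is to determine what happens for small $\delta>0$.

## 3. Optimization problem of the follower

In this section we show that the follower's problem remains uniformly convex in all four games. We then determine when he can control an output exactly. We begin with elementary estimates.

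**Lemma 3.1.** *Let (H1) hold.*

*(i) $\pi_\delta\to I$ strongly as $\delta\downarrow0$.*

*(ii) If $Y(t)=\int_0^tb\,ds+\int_0^tc\,dW$ and $Y=0$ at negative times, then*
$$\|(I-\pi_\delta)Y\|\le\|Y-Y(\cdot-\delta)\|\le K\sqrt\delta\,(\|b\|+\|c\|).$$

*(iii) $\big\|\int_0^\cdot(I-\pi_\delta)f\,ds\big\|_\infty\le\sqrt{2\delta}\,\|f\|$ for every adapted $f$.*

*(iv) If an adapted square integrable process $Y$ satisfies (2.3) with an additional term $\rho(t)$ on the right, then $\|Y-X^v\|_\infty\le K\|\rho\|_\infty$. The same holds in the randomized game.*

*Proof.* Assertion (i) is clear for processes $F\mathbf 1_{(a,b]}$ with $F\in L^2(\mathcal F_a)$, and their span is dense.

In (ii), the first inequality holds because $Y(\cdot-\delta)$ lies in the range of $\pi_\delta$. The second follows from Itô's isometry and Fubini's theorem.

For (iii), let $g=(I-\pi_\delta)f$. If $s\ge r+\delta$, then $\mathbb E^{\mathcal F_{s-\delta}}[g(s)]=0$, so $g(s)$ and $g(r)$ are orthogonal. Hence
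$$\Big\|\int_0^tg\,ds\Big\|_2^2\le\iint_{|s-r|<\delta}\|g(s)\|_2\|g(r)\|_2\,ds\,dr\le2\delta\|g\|^2 .$$

Assertion (iv) follows from Gronwall's inequality. ∎

The next lemma shows that the delayed game is close in norm to a restriction of the delay-free game.

**Lemma 3.2.** *Under (H1), as operators on $\mathcal V_\delta$,*
$$\|M_\delta-\pi_\delta M\pi_\delta\|+\|N_\delta-\pi_\delta N\pi_\delta\|\le K\sqrt\delta .$$

*Proof.* Let $v\in\mathcal V_\delta$, and let $Y$ solve (2.1) with zero histories. Gronwall's inequality gives $\|Y\|_\infty\le K\|v\|$. By Lemma 3.1(ii), the difference $e=Y(\cdot-\delta)-Y$ satisfies $\|e\|\le K\sqrt\delta\|v\|$. The process $Y$ satisfies (2.3) with the additional term $\int_0^t\bar Ae\,ds+\int_0^t\bar Ce\,dW$. Therefore
$$\|Y-X^v\|_\infty+\|Y(\cdot-\delta)-X^v\|\le K\sqrt\delta\,\|v\|.\tag{3.1}$$
The weight of $v_i(t)$ in (2.2) is $R_i(t-\delta)+\bar R_i(t)$, which differs from $\hat R_i(t)$ by at most $K\sqrt\delta$. Thus the quadratic forms differ by at most $K\sqrt\delta\|v\|^2$. ∎

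We shall use the Wiener–Itô expansion [7] in the following form. Let $\Delta$ be the set of finite sequences $\mathbf s=(s_1,\dots,s_k)$ with $0<s_1<\dots<s_k<T$ and $k\ge0$. Put $s_0=0$ and $\tau(\mathbf s)=s_k$. Let $\mu$ be Lebesgue measure on each simplex, with unit mass at the empty sequence. The map
$$f\longmapsto\sum_{k\ge0}\int_{s_1<\dots<s_k}f(\mathbf s)\,dW(s_1)\cdots dW(s_k)\tag{3.2}$$
is unitary from $L^2(\Delta,\mu)$ onto $L^2(\mathcal F_T)$. Conditioning on $\mathcal F_t$ multiplies the kernel $f$ by $\mathbf 1_{\{\tau\le t\}}$.

**Lemma 3.3.** *Under (H1)–(H2), $\tilde M_{11}\ge\kappa I$ and $\sigma(\tilde H)\subset\Sigma$.*

*Proof.* Each subgame inherits (H2) by restriction. Let $\mathcal V^{[t]}$ consist of all $v\in\mathcal V$ that vanish before $t$. If $(\xi_j)$ is an orthonormal basis of $L^2(\mathcal F_t)$, then $\mathcal V^{[t]}=\bigoplus_j\xi_j\mathcal V^t$. Moreover, $X^{\xi_jv}=\xi_jX^v$ for $v\in\mathcal V^t$. By independence, the game restricted to $\mathcal V^{[t]}$ is an orthogonal sum of copies of the subgame at $t$. Its Hessian $H^{[t]}$ therefore has spectrum $\sigma(H^t)$.

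Now expand $v\in\tilde{\mathcal V}$ as in (3.2) with respect to $W'$ alone. This gives kernels $v_{\mathbf s}\in\mathcal V$ with $\|v\|^2=\int\|v_{\mathbf s}\|^2d\mu$. Adaptedness of $v$ means exactly that $v_{\mathbf s}\in\mathcal V^{[\tau(\mathbf s)]}$ for almost every $\mathbf s$.

Equation (2.3) can be solved with the path of $W'$ frozen, so the state has kernels $X^{v_{\mathbf s}}$. Consequently
$$\langle\tilde Mv,w\rangle=\int\langle Mv_{\mathbf s},w_{\mathbf s}\rangle\,d\mu,\qquad\langle\tilde Nv,w\rangle=\int\langle Nv_{\mathbf s},w_{\mathbf s}\rangle\,d\mu .$$
This proves $\tilde M_{11}\ge\kappa I$. It also shows that every operator in (2.5) acts kernel by kernel, so that $(\tilde Hv_2)_{\mathbf s}=H^{[\tau(\mathbf s)]}(v_2)_{\mathbf s}$. Integrating over $\mathbf s$, we get
$$\|(\tilde H-z)v_2\|\ge\operatorname{dist}(z,\Sigma)\|v_2\|$$
for every real $z$. Hence $\sigma(\tilde H)\subset\Sigma$. ∎

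**Theorem 3.1.** *Let (H1)–(H2) hold. For all sufficiently small $\delta$, the operators of the games (a)–(d) are bounded uniformly in $\delta$ and $t$, and their follower blocks are at least $\frac\kappa2I$. For all histories and all $v_2$, the follower in the delayed game has a unique optimal control. Along this response the leader's cost is*
$$J_2=\langle H_\delta v_2,v_2\rangle+2\langle h_\delta,v_2\rangle+c_\delta,\tag{3.3}$$
*where $h_\delta\in\pi_\delta\mathcal V_2$ and $c_\delta\in\mathbf R$ do not depend on $v_2$.*

*Proof.* The first assertion follows by restriction and from Lemmas 3.2 and 3.3. With general histories the state is affine in $v$. Hence there are $m_\delta,n_\delta\in\mathcal V_\delta$ such that
$$J_1=\langle M_\delta v,v\rangle+2\langle m_\delta,v\rangle+J_1|_{v=0},\qquad J_2=\langle N_\delta v,v\rangle+2\langle n_\delta,v\rangle+J_2|_{v=0}.\tag{3.4}$$
The unique minimizer of $J_1$ is $v_1=\Gamma_\delta v_2+\gamma_\delta$, and substitution gives (3.3), with
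$$\gamma_\delta=-(M_\delta)_{11}^{-1}(m_\delta)_1,\qquad h_\delta=(\Gamma_\delta^*,I)\big[N_\delta(\gamma_\delta,0)+n_\delta\big].\tag{3.5}$$
∎

We turn to the follower's ability to control an output in the delay-free system. For $t\in(0,T]$ and $y\in\mathbf R^n$, define
$$S_{t,y}:\mathcal V_1\to L^2(\mathcal F_t),\qquad S_{t,y}v_1=y^\top X^{(v_1,0)}(t),$$
and consider the following condition.

**(C)** For some $t\in(0,T]$ and $y\in\mathbf R^n$, the operator $S_{t,y}$ is onto.

Recall that a bounded operator between Hilbert spaces is onto if and only if its adjoint is bounded below.

**Theorem 3.2.** *Let the coefficients of (2.1) be deterministic, bounded and measurable.*

*(i) Suppose that for almost every $t$, the vectors $\bar B_1(t)^\top y$ and $\bar D_1(t)^\top y$ are linearly dependent for all $y$. Then (C) fails.*

*(ii) If $\bar B_1$ and $\bar D_1$ are continuous, then (C) holds if and only if*
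$$\operatorname{rank}\big[\bar B_1(t)^\top y,\ \bar D_1(t)^\top y\big]=2\quad\text{for some }t\text{ and }y.\tag{3.6}$$

*Proof.* (i) Fix $t$ and $y$. For a bounded deterministic function $\theta$, put
$$\mathcal E(s)=\exp\Big(\int_0^s\theta\,dW-\int_0^s\theta^2dr\Big).$$
Then $\|\mathcal E(s)\|_2=1$ and $d\mathcal E=\mathcal E(\theta\,dW-\frac12\theta^2ds)$. Let $z$ solve
$$-\dot z=\big(\hat A^\top+\theta\hat C^\top-\tfrac12\theta^2I\big)z\ \text{ on }[0,t],\qquad z(t)=y.$$
Itô's formula for $\mathcal Ez^\top X^{(v_1,0)}$ gives
$$\mathbb E[\mathcal E(t)S_{t,y}v_1]=\int_0^tz^\top(\bar B_1+\theta\bar D_1)\,\mathbb E[\mathcal Ev_1]\,ds .$$
It follows that
$$\|S_{t,y}^*\mathcal E(t)\|\le\|(\bar B_1+\theta\bar D_1)^\top z\|_{L^2(0,t)}.\tag{3.7}$$
Moreover, $-\frac d{ds}|z|^2\le(2|\hat A|+2|\hat C|^2-\frac12\theta^2)|z|^2$. Hence
$$\sup|z|+\|\theta z\|_{L^2(0,t)}\le K|y|,\tag{3.8}$$
with $K$ independent of $\theta$.

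We now choose $\theta$. Let $b=1+\sup|\bar B_1|$ and $\ell\ge1$. If $|\bar D_1(s)^\top x|>|x|/\ell$, let $\vartheta(s,x)$ be the number for which $(\bar B_1(s)+\vartheta\bar D_1(s))^\top x=0$. It exists by hypothesis. Otherwise put $\vartheta(s,x)=\ell$. In both cases
$$|\vartheta|\le b\ell,\qquad|(\bar B_1+\vartheta\bar D_1)^\top x|\le\frac b\ell\,|\vartheta|\,|x|.\tag{3.9}$$
Let $t_j=jt/m$. Working backward from $j=m$, set $\theta(s)=\vartheta(s,z(t_j))$ on $(t_{j-1},t_j]$. On this interval $|z(s)-z(t_j)|\le K_\ell|y|/m$, where $K_\ell$ does not depend on $m$. By (3.8) and (3.9), the right side of (3.7) is at most $(K/\ell+K_\ell/m)|y|$, after enlarging the constants. Letting first $m\to\infty$ and then $\ell\to\infty$, we see that $S_{t,y}^*$ is not bounded below.

(ii) Necessity follows from (i). Suppose that (3.6) holds. By continuity we may take $t>0$. For $s$ near $t$, the matrix with rows $y^\top\bar B_1(s)$ and $y^\top\bar D_1(s)$ has a bounded continuous right inverse.

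For small $h>0$, write $F\in L^2(\mathcal F_t)$ as $F=F_0+\int_{t-h}^tf\,dW$, where $F_0=\mathbb E^{\mathcal F_{t-h}}[F]$. Introduce the equivalent norm
$$|F|_h^2=h^{-1}\|F_0\|_2^2+\|F-F_0\|_2^2 .$$
The right inverse gives a control $v_1=\mathcal RF$, linear in $F$ and supported in $[t-h,t]$, such that $y^\top\bar B_1v_1=F_0/h$ and $y^\top\bar D_1v_1=f$ there. Its state $X$ satisfies $\|X\|_\infty\le K\|v_1\|\le K|F|_h$, with $K$ independent of $h$. Furthermore,
$$S_{t,y}\mathcal RF-F=\int_{t-h}^ty^\top\hat AX\,ds+\int_{t-h}^ty^\top\hat CX\,dW .$$
The first integral has $L^2$ norm at most $Kh|F|_h$. The second has norm at most $K\sqrt h|F|_h$ and zero conditional mean given $\mathcal F_{t-h}$. Thus $|S_{t,y}\mathcal RF-F|_h\le K\sqrt h|F|_h$. For small $h$ the operator $S_{t,y}\mathcal R$ is invertible, so $S_{t,y}$ is onto. ∎

**Remark 3.1.** Rank conditions for controllability of the whole state are due to Peng [14]; see also [17] and [10]. The use of separate control components for the drift and the diffusion in part (ii) comes from that theory.

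## 4. Optimization problem of the leader

We embed the delayed game approximately into the randomized game, and each subgame approximately into the delayed game. The following lemma transfers such embeddings to the leader's Hessian.

**Lemma 4.1.** *Let $(M,N)$ and $(M',N')$ be any two games whose operators have norm at most $K_0$ and whose follower blocks are at least $\frac\kappa2I$. Let $H,H'$ be their Hessians, and let $V=V_1\oplus V_2$ be a contraction from the first control space to the second. Then*
$$\|H'V_2-V_2H\|\le K\big(\|M'V-VM\|+\|N'V-VN\|\big),$$
*where $K$ depends only on $K_0$ and $\kappa$.*

*Suppose next that the first game is fixed, while the second game and $V$ depend on $\delta$. If $M'V-VM$ and $N'V-VN$ tend to zero strongly, then so does $H'V_2-V_2H$.*

*Proof.* Since $\Gamma^*=-M_{21}M_{11}^{-1}$, the Hessian is a fixed sum of products of blocks of $M$ and $N$ and of $M_{11}^{-1}$. Omitting the indices of $V$, we have for corresponding factors
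$$
\begin{aligned}
E'F'V-VEF&=E'(F'V-VF)+(E'V-VE)F,\\
E'^{-1}V-VE^{-1}&=-E'^{-1}(E'V-VE)E^{-1}.
\end{aligned}\tag{4.1}
$$
Both assertions follow by applying these identities repeatedly. ∎

The first embedding relabels the integrators in the Wiener–Itô expansion.

**Lemma 4.2.** *Under (H1), for every $\delta\in(0,T)$ there is an isometry $U:\mathcal V_\delta\to\tilde{\mathcal V}$, acting componentwise, such that*
$$\|\tilde MU-UM_\delta\|+\|\tilde NU-UN_\delta\|\le K\sqrt\delta .$$

*Proof.* Write $\pi=\pi_\delta$.

*Step 1: construction.* In (3.2), replace $dW(s_j)$ by $dW'(s_j)$ whenever $s_j-s_{j-1}<\delta$. Precisely, let $Z^0=W$ and $Z^1=W'$. For $a\in\{0,1\}^k$, let $\Delta_a$ be the set of $\mathbf s$ of length $k$ such that $s_j-s_{j-1}<\delta$ exactly when $a_j=1$. If $F$ has kernel $f$, put
$$UF=\sum_{k\ge0}\ \sum_{a\in\{0,1\}^k}\int_{\Delta_a}f(\mathbf s)\,dZ^{a_1}(s_1)\cdots dZ^{a_k}(s_k).$$
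The sets $\Delta_a$ partition $\Delta$, and iterated integrals with different words $a$ are orthogonal. Hence $U$ is an isometry.

On both spaces, conditioning at time $t$ multiplies kernels by $\mathbf 1_{\{\tau\le t\}}$. Thus $U$ and $U^*$ intertwine the conditional expectations. Applied at each time, they map adapted processes to adapted processes. They also commute with deterministic matrices and with time integrals.

The projection $\pi$ multiplies the kernel of $h(t)$ by $\mathbf 1_{\{t-\tau\ge\delta\}}$, and $t-\tau$ is the last gap in the kernel of $\int h\,dW$. Therefore
$$U\int_0^th\,dW=\int_0^tU\pi h\,dW+\int_0^tU(I-\pi)h\,dW'.\tag{4.2}$$
Let $\tilde f$ be adapted to $(W,W')$. Testing against $c+\int_0^Th\,dW$ and using (4.2), we obtain
$$U^*\int_0^t\tilde f\,dW=\int_0^t\pi U^*\tilde f\,dW.\tag{4.3}$$

*Step 2: the states.* Denote states in the randomized game by $\tilde X$. Let $v\in\mathcal V_\delta$, so that $\pi v=v$. By (4.2), $UX^v$ satisfies (2.3) with control $Uv$ and the additional term
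$$\int_0^t\hat C\,U(I-\pi)X^v\,d(W'-W).$$
Lemma 3.1(ii) and (iv) give
$$\|\tilde X^{Uv}-UX^v\|_\infty\le K\sqrt\delta\,\|v\|.\tag{4.4}$$

Next let $\tilde w\in\tilde{\mathcal V}$, and put $w=U^*\tilde w$ and $Y=U^*\tilde X^{\tilde w}$. By (4.3),
$$Y(t)=\int_0^t(\hat AY+\bar Bw)\,ds+\int_0^t\pi(\hat CY+\bar Dw)\,dW .$$
Both integrands have norm at most $K\|\tilde w\|$. Thus $Y$ satisfies (2.3) with control $\pi w$ and the additional term
$$\int_0^t(I-\pi)\bar Bw\,ds-\int_0^t\hat C(I-\pi)Y\,dW .$$
Lemma 3.1(ii)–(iv) give
$$\|U^*\tilde X^{\tilde w}-X^{\pi w}\|_\infty\le K\sqrt\delta\,\|\tilde w\|.\tag{4.5}$$

*Step 3: the costs.* In the expression (2.4) for $\langle\tilde MUv,\tilde w\rangle$, replace $\tilde X^{Uv}$ by $UX^v$ using (4.4). Then move $U$ to the other factor and use (4.5). The control term is exactly $\langle\hat R_1v_1,\pi w_1\rangle$. We obtain
$$|\langle\tilde MUv,\tilde w\rangle-\langle Mv,\pi U^*\tilde w\rangle|\le K\sqrt\delta\,\|v\|\,\|\tilde w\|.$$
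Hence $\|\tilde MUv-U\pi Mv\|\le K\sqrt\delta\|v\|$. The same argument applies to $N$, and Lemma 3.2 finishes the proof. ∎

The second embedding multiplies a subgame control by a random variable revealed before the subgame starts. We first compute the effect of an arbitrary multiplier.

**Lemma 4.3.** *Let (H1) hold, $0\le t<T$ and $v\in\mathcal V^t$. There is $y\in\mathbf R^n$ with $|y|\le K\|v\|$ such that, for all $\xi\in L^2(\mathcal F_t)$ and $w\in\mathcal V$,*
$$\langle M(\xi v)-\xi M^tv,\,w\rangle=\mathbb E\big[\xi\,y^\top X^w(t)\big].\tag{4.6}$$
*The same holds for $N$, with another vector $y$.*

*Proof.* Put $w'(s)=\mathbf 1_{[t,T]}(s)\,\mathbb E[\xi w(s)\mid\mathcal F^t_T]$. Then $w'\in\mathcal V^t$, and $\langle\xi f,w\rangle=\langle f,w'\rangle$ for $f\in\mathcal V^t$.

This conditioning integrates out the Brownian path up to time $t$. It therefore commutes with time integrals and Itô integrals over $[t,s]$, which gives
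$$\mathbb E[\xi X^w(s)\mid\mathcal F^t_T]=X^{w'}(s)+\Phi(s)\,\mathbb E[\xi X^w(t)],\qquad s\ge t.$$
Here $d\Phi=\hat A\Phi\,ds+\hat C\Phi\,dW$ and $\Phi(t)=I$. Insert this identity and $X^{\xi v}=\xi X^v$ into (2.4). We get (4.6) with
$$y=\mathbb E\Big[\int_t^T\Phi^\top\hat Q_1X^v\,ds+\Phi(T)^\top G_1X^v(T)\Big].$$
The proof for $N$ is identical. ∎

**Lemma 4.4.** *Let (H1) hold and $0\le t<T$. For small $\delta$ there are contractions $V_\delta:\mathcal V^t\to\mathcal V_\delta$, acting componentwise, such that for each $v\in\mathcal V^t$, as $\delta\downarrow0$,*
$$\|V_\delta v\|\to\|v\|,\qquad\|M_\delta V_\delta v-V_\delta M^tv\|+\|N_\delta V_\delta v-V_\delta N^tv\|\to0 .$$
*For $t=0$ one may take $V_\delta=\pi_\delta$.*

*Proof.* The case $t=0$ follows from Lemmas 3.1(i) and 3.2. For $0<\delta<t$, put
$$\xi_\delta=\frac{(W(t)-W(t-\delta))^2-\delta}{\sqrt2\,\delta}=\frac{\sqrt2}\delta\int_{t-\delta}^t\big(W(s)-W(t-\delta)\big)\,dW(s),$$
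and let $V_\delta v=\pi_\delta(\xi_\delta v)$. Since $\|\xi_\delta\|_2=1$, independence gives $\|\xi_\delta v\|=\|v\|$.

Suppose that $v=F\mathbf 1_{(a,b]}$ with $a\ge t$ and $F\in L^2(\mathcal F^t_a)$. Then $\xi_\delta F\mathbf 1_{(a+\delta,b]}\in\mathcal V_\delta$, so $\|\xi_\delta v-V_\delta v\|\le\sqrt\delta\|F\|_2$. By linearity and density,
$$\|\xi_\delta v-V_\delta v\|\to0\qquad\text{for every }v\in\mathcal V^t.\tag{4.7}$$

Now let $w\in\mathcal V_\delta$. For $s\le t$ the variable $w(s)$ is $\mathcal F_{t-\delta}$-measurable. Hence $\xi_\delta$ is orthogonal to both $X^w(t-\delta)$ and $\int_{t-\delta}^t\bar Dw\,dW$. It follows that
$$|\mathbb E[\xi_\delta X^w(t)]|\le\Big\|\int_{t-\delta}^t(\hat AX^w+\bar Bw)\,ds+\int_{t-\delta}^t\hat CX^w\,dW\Big\|_2\le K\sqrt\delta\,\|w\|.$$
By (4.6), $\|\pi_\delta M(\xi_\delta v)-V_\delta M^tv\|\le K\sqrt\delta\|v\|$, and likewise for $N$. Together with (4.7) and Lemma 3.2, this proves the lemma. ∎

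We can now identify the limit of the leader's problem.

**Theorem 4.1.** *Let (H1)–(H2) hold. Then $\sigma(\tilde H)=\Sigma$, and $\sigma(H_\delta)$ converges to $\Sigma$ in the Hausdorff distance as $\delta\downarrow0$. For small $\delta$, every point of $\sigma(H_\delta)$ lies within $K\sqrt\delta$ of $\Sigma$. In particular,*
$$\lim_{\delta\downarrow0}\lambda_\delta=\lambda_*=\inf_{0\le t<T}\lambda(t).$$

*Proof.* For a bounded self-adjoint operator $L$ and real $z$,
$$\operatorname{dist}(z,\sigma(L))=\inf_{\|v\|=1}\|(L-z)v\|.$$
By Theorem 3.1 and Lemmas 4.1 and 4.2, $\|\tilde HU-UH_\delta\|\le K\sqrt\delta$. Since $U$ is an isometry,
$$\operatorname{dist}(z,\sigma(\tilde H))\le\operatorname{dist}(z,\sigma(H_\delta))+K\sqrt\delta,\qquad z\in\mathbf R.\tag{4.8}$$
With Lemma 3.3, this places $\sigma(H_\delta)$ within $K\sqrt\delta$ of $\Sigma$.

Conversely, let $z\in\sigma(H^t)$ and $\varepsilon>0$. Choose a unit vector $v_2$ with $\|(H^t-z)v_2\|\le\varepsilon$. By Lemmas 4.1 and 4.4,
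$$\|V_\delta v_2\|\to1,\qquad\limsup_{\delta\downarrow0}\|(H_\delta-z)V_\delta v_2\|\le\varepsilon .$$
Hence $\operatorname{dist}(z,\sigma(H_\delta))\to0$ on a dense subset of the compact set $\Sigma$. These distance functions are 1-Lipschitz, so the convergence is uniform on $\Sigma$. This proves the Hausdorff convergence. Finally, letting $\delta\downarrow0$ in (4.8) gives $\Sigma\subset\sigma(\tilde H)$. ∎

**Theorem 4.2.** *Let (H1)–(H2) hold.*

*(i) If $\lambda_*>0$, there is $\delta_0>0$ such that the game has a unique open-loop Stackelberg strategy for all $0\le\delta\le\delta_0$ and all histories. As $\delta\downarrow0$, this strategy converges in $\mathcal V$ to the delay-free strategy, and both costs converge to the delay-free costs.*

*(ii) If $\lambda_*<0$, there is $\delta_0>0$ such that the leader's infimum is $-\infty$ for all $0<\delta\le\delta_0$ and all histories. No open-loop Stackelberg strategy exists for these delays, even if $\lambda(0)>0$.*

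*Proof.* Assertion (ii), and existence and uniqueness in (i), follow from (3.3) and Theorem 4.1. In case (i) we have $H_\delta\ge\frac12\lambda_*I$ for small $\delta$, and
$$\bar v_2=-H_\delta^{-1}h_\delta,\qquad\bar v_1=\Gamma_\delta\bar v_2+\gamma_\delta.\tag{4.9}$$

To prove convergence, let $Z_\delta$ be the state with the given histories and $v=0$. Then $\|Z_\delta\|_\infty$ is bounded. Moreover, $\|Z_\delta(\cdot-\delta)-Z_\delta\|\to0$, by Lemma 3.1(ii) on $[\delta,T]$ and by boundedness on $[0,\delta]$. The control histories contribute to (2.1) a term of order $\sum_i\|\eta_i\|_{L^2(-\delta,0)}$, which tends to zero. Gronwall's inequality now gives $\|Z_\delta-Z_0\|_\infty\to0$.

Together with (3.1), this shows that $m_\delta-\pi_\delta m_0\to0$ and $n_\delta-\pi_\delta n_0\to0$ in (3.4), and that the constant terms there converge. Hence $m_\delta\to m_0$ and $n_\delta\to n_0$.

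Extend the operators of the delayed game by zero to the whole control spaces. By Lemma 4.4 with $t=0$ and by (4.1), every operator in (3.4), (3.5) and (4.9) converges strongly to its delay-free counterpart. These operators are uniformly bounded, so $\bar v$ and the costs converge. Since translations are continuous in $L^2$, the controls $\bar u_i=\bar v_i(\cdot+\delta)$ converge as well. ∎

**Remark 4.1.** If $\hat Q_2\ge0$, $G_2\ge0$ and $\hat R_2\ge rI$ with $r>0$, then $\lambda_*\ge r$ and case (i) applies. Case (ii) requires a leader's weight that is not positive semidefinite. This occurs, for instance, when the leader is a rival or a disturbance.

It remains to decide for which systems $\lambda_*$ can differ from $\lambda(0)$.

**Theorem 4.3.** *Fix bounded measurable deterministic coefficients $A,\bar A,C,\bar C,\bar B_1,\bar D_1$.*

*(i) If (C) fails, then $\lambda_*=\lambda(0)$ for every choice of $\bar B_2,\bar D_2$ and of the weights that satisfies (H1)–(H2).*

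*(ii) If (C) holds, then for every $\ell>0$ there is such a choice, with $k_2=1$ and constant $R_1,R_2>0$, for which $\lambda(0)\ge\frac12$ and $\lambda_*\le-\ell$.*

*For continuous $\bar B_1,\bar D_1$, case (ii) occurs exactly when (3.6) holds.*

*Proof.* (i) Fix $t\in(0,T)$ and a leader's control $v_2$ of norm one in the subgame at $t$. Let $v=(v_1,v_2)$ with $v_1=\Gamma^tv_2$, and let $y$ be the vector of Lemma 4.3 for $M$. Since $S_{t,y}$ is not onto, there are $\xi_j\in L^2(\mathcal F_t)$ with $\|\xi_j\|_2=1$ and $S_{t,y}^*\xi_j\to0$.

The first component of $M^tv$ vanishes. By (4.6), the first component of $M(\xi_jv)$ is therefore $S_{t,y}^*\xi_j$. Thus
$$\xi_jv_1-\Gamma(\xi_jv_2)=M_{11}^{-1}S_{t,y}^*\xi_j\to0 .$$
It follows that
$$\lambda(0)\le\langle H(\xi_jv_2),\xi_jv_2\rangle=\langle N(\xi_jv),\xi_jv\rangle+o(1)=\langle H^tv_2,v_2\rangle+o(1).$$
Hence $\lambda(0)\le\lambda(t)$ for every $t$.

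(ii) Let $S=S_{t_1,y}$ be onto, with $|y|=1$, and put $G=yy^\top$. For small $\varepsilon>0$, let $g=\varepsilon^{-3/2}$ and choose
$$\bar B_2=y\mathbf 1_{[0,t_1]},\quad R_1=\varepsilon I,\quad R_2=1,\quad G_1=G,\quad G_2=-gG .$$
Let $\bar D_2$, $\bar Q_i$ and $\bar R_i$ vanish, and let $Q_i=0$ on $[0,t_1]$.

On $(t_1,T]$ we choose weights that move the terminal costs to time $t_1$. Put
$$\Lambda=\varepsilon I+\bar D_1^\top G\bar D_1,\qquad\Theta=-\Lambda^{-1}(\bar B_1^\top G+\bar D_1^\top G\hat C),$$
and, with $A_\Theta=\hat A+\bar B_1\Theta$ and $C_\Theta=\hat C+\bar D_1\Theta$,
$$Q_1=\Theta^\top\Lambda\Theta-G\hat A-\hat A^\top G-\hat C^\top G\hat C,\qquad Q_2=g\big(GA_\Theta+A_\Theta^\top G+C_\Theta^\top GC_\Theta\big).$$

Write $a=v_1\mathbf 1_{[0,t_1]}$ and $x=y^\top X^v(t_1)$. In the delay-free game with zero initial state, Itô's formula gives
$$J_1=\varepsilon\|a\|^2+\|x\|_2^2+\mathbb E\int_{t_1}^T|\Lambda^{1/2}(v_1-\Theta X^v)|^2ds .$$
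When $v_2=0$, Gronwall's inequality for the closed-loop equation bounds $\|v_1\|$ by a multiple of $\|v_1-\mathbf 1_{(t_1,T]}\Theta X^v\|$. So (H2) holds.

In every subgame starting before $t_1$, the follower uses $v_1=\Theta X^v$ after $t_1$. Another application of Itô's formula then gives
$$J_2=\|v_2\|^2-g\|x\|_2^2.\tag{4.10}$$
We have $x=Sa+F$, where $F=y^\top X^{(0,v_2)}(t_1)$. With $S$ restricted to the controls of the subgame, the follower's optimality condition is $\varepsilon a+S^*x=0$. Hence
$$x=\varepsilon(\varepsilon I+SS^*)^{-1}F,\qquad\|x\|_2^2+\varepsilon\|a\|^2=\mathbb E[xF].\tag{4.11}$$
In the rest of the proof the constants do not depend on $\varepsilon$.

In the game starting at $0$, surjectivity gives $SS^*\ge cI$ with $c>0$. By (4.11), $\|x\|_2\le K\varepsilon\|v_2\|$. By (4.10), $\lambda(0)\ge1-K\sqrt\varepsilon$.

In the subgame starting at $t=t_1-\varepsilon$, take $v_2=\varepsilon^{-1/2}\mathbf 1_{[t,t_1]}$. Equation (2.3) and its expectation give, for small $\varepsilon$,
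$$\|F\|_2\le K\sqrt\varepsilon,\qquad\mathbb E[F]\ge\tfrac12\sqrt\varepsilon,\qquad|\mathbb E[Sa]|\le K\sqrt\varepsilon\,\|a\|.$$
Using $F=x-Sa$ and (4.11), we obtain
$$\tfrac14\varepsilon\le\big(\|x\|_2+K\sqrt\varepsilon\|a\|\big)^2\le K\,\mathbb E[xF]\le K\sqrt\varepsilon\,\|x\|_2 .$$
Thus $\|x\|_2^2\ge c'\varepsilon$ with $c'>0$, and $\lambda_*\le1-c'\varepsilon^{-1/2}$. Taking $\varepsilon$ small proves (ii). The last assertion is Theorem 3.2(ii). ∎

**Remark 4.2.** By Theorem 3.2(i), $\lambda_\delta\to\lambda(0)$ whenever $k_1=1$, or $\bar B_1=0$, or $\bar D_1=0$, in any state dimension. In particular, the jump cannot be seen in deterministic games or in examples with a scalar follower's control.

## 5. Applications

We give two examples. The first has constant coefficients and is computed for every delay. The second satisfies the assumptions (A1)–(A3) of [11].

### 5.1. A one-dimensional state

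Let $n=k_2=1$ and $u_1=(a,b)\in\mathbf R^2$. For $g>0$, consider
$$dX(t)=[a(t-\delta)+u_2(t-\delta)]\,dt+b(t-\delta)\,dW(t),$$
$$J_1=\mathbb E\Big[\int_0^T|u_1|^2dt+X(T)^2\Big],\qquad J_2=\mathbb E\Big[\int_0^Tu_2^2\,dt-gX(T)^2\Big].$$
The follower's problem is uniformly convex for every $\delta<T$.

On scalar processes in the range of $\pi_\delta$, define $\mathcal If=\int_0^Tf\,dt$ and $\mathcal Jf=\int_0^Tf\,dW$. With zero histories, the follower's optimal control is $v_1=-(\mathcal I^*X(T),\mathcal J^*X(T))$. Therefore
$$X(T)=(I+\mathcal I\mathcal I^*+\mathcal J\mathcal J^*)^{-1}\mathcal Iv_2 .$$
In the expansion (3.2), the operators $\mathcal I\mathcal I^*$ and $\mathcal J\mathcal J^*$ multiply the kernel by
$$r(\mathbf s)=(T-\delta-\tau(\mathbf s))^+\qquad\text{and}\qquad\chi(\mathbf s)=\mathbf 1_{\{k\ge1,\ s_k-s_{k-1}\ge\delta\}},$$
respectively. The squared norm of the map $v_2\mapsto X(T)$ is thus the essential supremum of $r/(1+r+\chi)^2$.

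If $\delta=0$, then $\chi=0$ only at the empty sequence, where $r=T$. If $\delta>0$, the essential range of $r$ on $\{\chi=0\}$ is all of $[0,T-\delta]$. Consequently
$$\lambda(0)=1-g\max\Big\{\frac T{(1+T)^2},\ \max_{0\le r\le T}\frac r{(2+r)^2}\Big\},$$
$$\lambda_\delta=1-g\max_{0\le r\le T-\delta}\frac r{(1+r)^2},\qquad 0<\delta<T.$$
For $T=3$ and $g=5$ this gives
$$\lambda(0)=\frac1{16},\qquad\lambda_\delta=-\frac14\quad\text{for all }0<\delta\le2 .$$
The delay-free game has a unique Stackelberg strategy, but the leader's value is $-\infty$ for every delay in $(0,2]$. The worst subgame starts at $t=2$, where $\lambda(2)=-\frac14$, as Theorem 4.1 requires. If $u_2$ is regarded as a disturbance, its $L^2$ gain to $X(T)$ jumps from $\sqrt3/4$ to $1/2$.

### 5.2. A game satisfying (A1)–(A3)

Let $n=k_1=3$, $k_2=1$ and $T=2$. Let $e_1,e_2,e_3$ be the standard basis and $y=e_1+e_3$. For $g>0$, put
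$$\beta(t)=16g\,t^2(1-t)^2\mathbf 1_{[0,1]}(t),\qquad P_1=I,\qquad P_2=\operatorname{diag}(\dot\beta,\dot\beta,\beta-\dot\beta).$$
The function $P_2$ is Lipschitz. Choose
$$C=e_2e_1^\top,\quad\bar B_1=-C^\top,\quad\bar D_1=I,\quad\bar B_2=y\mathbf 1_{[1,2]},$$
$$Q_i=-\dot P_i-C^\top P_iC,\quad G_i=P_i(2),\quad R_1=-\bar R_1=I,\quad R_2=1,$$
and let all other coefficients vanish.

Since $\bar C=0$, the Pseudo-Riccati equations of [11] reduce to $\dot P_i=-C^\top P_iC-Q_i$ with $P_i(2)=G_i$. Their solutions are the functions $P_i$ above. For every $\delta$, assumptions (A1)–(A3) reduce to
$$C^\top P_i\bar D_1+P_i\bar B_1=0,\qquad P_2\bar B_2=0,\qquad\bar D_1(R_1+\bar R_1+\bar D_1^\top P_1\bar D_1)^{-1}\bar D_1^\top P_1=I,$$
and these identities hold.

In the delay-free subgame at $t$, Itô's formula gives
$$J_1=\|v_1\|^2+2\,\mathbb E\int_1^2xv_2\,ds,\qquad J_2=\|v_2\|^2+\langle P_2v_1,v_1\rangle,$$
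where $x=y^\top X^v$. In particular, (H2) holds with $\kappa=1$. Since $y^\top C=0$ and $Cy=e_2$,
$$dx=(-e_2^\top v_1+2\cdot\mathbf 1_{[1,2]}v_2)\,ds+y^\top v_1\,dW .$$

Let $(z,\bar z)$ solve $dz=-\mathbf 1_{[1,2]}v_2\,ds+\bar z\,dW$ with $z(2)=0$. Applying Itô's formula to $zx$, we find that the part of $J_1$ depending on $v_1$ is
$$\|v_1\|^2+2\langle\bar zy-ze_2,v_1\rangle .$$
The follower therefore plays $v_1=ze_2-\bar zy$ on $[t,2]$.

On $[0,1]$ we have $\frac d{ds}\mathbb E[z^2]=\mathbb E[\bar z^2]$. For $t\le1$ the variable $z(t)$ is deterministic, and we obtain
$$\langle H^tv_2,v_2\rangle=\|v_2\|^2+\mathbb E\int_t^1(\dot\beta z^2+\beta\bar z^2)\,ds=\|v_2\|^2-\beta(t)\Big(\mathbb E\int_1^2v_2\,ds\Big)^2 .$$
For $t\ge1$ we have $H^t=I$. Hence $\sigma(H^t)=\{1,1-\beta(t)\}$, and
$$H=I,\qquad\lim_{\delta\downarrow0}\sigma(H_\delta)=[1-g,\,1].$$

The leader's delay-free Hessian is the identity for every $g$. Nevertheless, when $g>1$, there is no Stackelberg strategy for any sufficiently small positive delay. Thus the existence assumed in [11, Theorem 4.3] does not follow from (A1)–(A3) together with uniform convexity of the delay-free game.

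## 6. Concluding remarks

Under (H1)–(H2), a vanishing common delay has the same effect on the spectrum of the leader's Hessian as public randomization. Apart from the critical case $\lambda_*=0$, the open-loop Stackelberg strategy exists for all small positive delays if and only if the leader's delay-free problems are uniformly convex, uniformly over all starting times. When the follower cannot exactly control any scalar output, it suffices to check the game starting at time $0$.

We have not decided existence when $\lambda_*=0$. The rate $\sqrt\delta$ is proved for only one of the two inclusions in Theorem 4.1, and we do not claim that it is sharp. The isometry of Lemma 4.2 uses deterministic coefficients and preserves inner products rather than distributions. Random coefficients and nonquadratic costs would therefore need a different argument.
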